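\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Peel}{\mathrm{Peel}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The High Order Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the extension of the second order linear model to an arbitrary order $q$. The label is a polynomial in $d$ features whose coefficient tensors are rank-$k$ tensors with their diagonals removed. This class contains the higher-order Factorization Machines. For fixed $q$ and $k$, we prove that it can be learned in polynomial time on every standardized sub-gaussian product distribution, including the Boolean cube. Without noise, recovery error $\epsilon$ takes $\tilde O(d\log(1/\epsilon))$ samples, one pass and $\tilde O(d)$ memory. The output is again a rank-$k$ model, and no incoherence, condition number or non-degeneracy assumption is needed. The running time is governed by the constant $\tau$ of the Moment Invertible Property (MIP), which depends only on skewness and kurtosis. At every order, $\tilde O(d+1/\tau)$ samples allow an algorithm that spends $O(d)$ operations per sample. With $o(1/\tau)$ samples the problem is as hard as learning $q$-juntas. The method tolerates independent noise. It also learns low-rank polynomials with their diagonals, for which nearly linear sample bounds were known on Gaussian inputs, on the Boolean cube and on non-degenerate product distributions.
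\end{abstract}

\section{Introduction}

The high order linear model (HLM) describes the label $y$ of an instance $x\in\R^d$ by interactions among at most $q$ distinct features:
\begin{equation}
y=f^*(x)+\xi,\qquad f^*(x)=\sum_{j=0}^{q}\ \sum_{i_1,\dots,i_j\text{ distinct}}M_j^*(i_1,\dots,i_j)\,x_{i_1}\cdots x_{i_j}. \label{eq:model}
\end{equation}
Here $\xi$ is noise, and each $M_j^*$ is a symmetric tensor in $(U^*)^{\otimes j}$ for an unknown subspace $U^*$ of dimension at most $k$. We call $q$ the order and $k$ the rank. For $q=2$, Eq.~(\ref{eq:model}) is the diagonal-free second order linear model of \citet{lin17}, which contains the Factorization Machine \citep{rendle}. When each $M_j^*$ is a sum of a few rank-one tensors, it is the higher-order Factorization Machine \citep{rendle,hofm}. When repeated indices are kept, it becomes a Polynomial Network \citep{pn}, or low-rank polynomial \citep{cm}.

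For fixed $q$ and $k$ the model has $O(d)$ parameters, while linear regression on its monomials needs order $d^q$ samples. At order two this gap is well understood. \citet{lin16} gave a one-pass algorithm for Gaussian features. \citet{lin17} treated sub-gaussian product distributions and isolated a condition on skewness and kurtosis, the Moment Invertible Property (MIP), under which the diagonal can be recovered. \citet{lin19} gave an $\tilde O(kd)$ bound for the diagonal-free model without the MIP. The paper of \citet{lin17} closes by pointing to high order machines as the next subject. To our knowledge, no polynomial-time algorithm with nearly linear sampling complexity has since been given for Eq.~(\ref{eq:model}) at any order $q\ge3$.

The closest results concern multi-index models. \citet{cm} learn non-degenerate low-rank polynomials from $\tilde O(d)$ Gaussian samples, and observe that on the Boolean cube the problem contains junta learning. \citet{dlb} and \citet{dikr} treat general link functions, again on Gaussian inputs. Extensions cover distributions that are spherically symmetric or close to Gaussian \citep{bpz,lm}. For i.i.d.\ log-concave features, \citet{kiz} gives information-theoretic guarantees. For general log-concave distributions, \citet{dkm} learn multi-index classifiers from polynomially many samples. These results leave two obstacles. First, under a product distribution a hidden direction can mix a few heavy coordinates, which do not behave like Gaussians, with many light ones, at any number of scales. Second, removing the diagonal destroys the low rank, so Eq.~(\ref{eq:model}) is not a multi-index model. The known way to complete such tensors from their off-diagonal entries assumes incoherence \citep{sw}.

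In this work we overcome both obstacles with what we call the residual-moment-sequence method. It follows \citet{lin17} in estimating the current error from a fresh mini-batch at each iteration. Its main statistic is the covariance of $x$ weighted by a large even power of the residual.

\textbf{Contribution} For every fixed order and rank, we learn the HLM from $\tilde O(d)$ samples in polynomial time on every sub-gaussian product distribution (Theorem~\ref{thm:nonmip}). On $\tau$-MIP distributions, $\tilde O(d+1/\tau)$ samples allow a running time linear in the size of the data (Theorem~\ref{thm:mip}). The term $1/\tau$ is necessary for fast algorithms unless juntas are easy, and it is unconditionally necessary for statistical query algorithms (Theorem~\ref{thm:lower}). Thus the MIP, which diagonal-free models do not need at order two, returns at high order as a computational condition. The same fourth-moment condition serves at all orders. Our constants are computable but very large in $q$ and $k$, so we do not improve the known dependence on $k$ at order two.

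Section 2 sets up the problem and explains the main ideas. Section 3 gives the algorithm and the results. Section 4 reduces them to a few statements, of which Theorem~\ref{thm:key} is the central one. Section 5 concludes. The appendix contains all remaining proofs.

\section{Notation and Background}

We allow vector-valued features, which we call fields. This covers categorical and polynomial features, and the reader interested only in Eq.~(\ref{eq:model}) can take $m=1$. An instance is $x=(x_1,\dots,x_d)\in\R^{md}$ with $d\ge2$. The fields $x_i\in\R^m$ are independent and satisfy
\begin{equation}
\E x_i=0,\qquad \E x_ix_i^\top=I,\qquad (\E|x_i|^a)^{1/a}\le \nu a^{\nu}\quad\text{for all }a\ge1. \label{eq:dist}
\end{equation}
Standardized sub-gaussian features satisfy Eq.~(\ref{eq:dist}). The laws of the fields are unknown and may differ. The noise is independent of $x$, has mean zero, and satisfies $\|\xi\|_{\psi_2}\le\sigma$ for a known $\sigma$.

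The letters $C,c$ and the notation $O(\cdot)$ stand for positive constants that depend only on $q,k,m,\nu$, and $\tilde O$ also hides logarithmic factors. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The projection onto a subspace $V$ is $P_V$. For a set of fields $H\subseteq[d]$, let $\R^H$ be its coordinate subspace, let $v_H$ be the projection of $v$ onto $\R^H$, and put
\[
V[H]\triangleq V+\R^H .
\]
For a single field we write $P_i$ and $v_i$. The leverage of field $i$ is $\ell_i(V)\triangleq\tr(P_iP_V)$.

Let $\cP$ be the polynomials of degree at most $q$ on $\R^{md}$, with the inner product and norm $\|\cdot\|$ of the standard Gaussian measure. This measure is only a bookkeeping device. The symbol $\E$ always refers to the data and to explicitly named standard Gaussian vectors $G$. Every $g\in\cP$ has a Hermite expansion with symmetric tensors $M_j$,
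\[
g=\sum_{j\le q}\ip{M_j}{\He_j(x)},\quad \He_j(x)=\E_G(x+\mathrm{i}G)^{\otimes j},\quad \|g\|^2=\sum_{j\le q} j!\,\|M_j\|_F^2 .
\]
We use two orthogonal projections on $\cP$.
\begin{itemize}
\item $\cE_V$ replaces $M_j$ by $P_V^{\otimes j}M_j$. It is the Gaussian conditional expectation given $P_Vx$. Its range $\cP_V$ consists of the polynomials in $P_Vx$.
\item $\Pi$ deletes every entry of $M_j$ that has two indices in the same field. Its range $\cL$ consists of the polynomials that are affine in each field.
\end{itemize}
The monomials in $\cL$ are orthonormal under every distribution satisfying Eq.~(\ref{eq:dist}). So for $g\in\cL$, the quantity $\|g\|^2$ equals both $\E g(x)^2$ and the sum of the squared coefficients of $g$. The class of rank-$k$ HLMs is
\[
\cF_k\triangleq\bigcup_{\dim V\le k}\cF(V),\qquad \cF(V)\triangleq\Pi\cP_V .
\]
A member is stored as a basis of $V$ and the coefficients of an element of $\cP_V$. We assume $f^*\in\cF_k$ and scale the labels so that $\|f^*\|\le1$.

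For $g\in\cP$, let $\Gamma_g$ be the positive semi-definite matrix with entries $\ip{\partial_ag}{\partial_{a'}g}$, and put $\Psi_g(V)\triangleq\tr(P_{V^\perp}\Gamma_g)$. In a Hermite basis adapted to $V$, the form $\Psi_g(V)$ weights each squared coefficient by its degree in the variables of $V^\perp$. Hence, for $V\subseteq V'$,
\begin{equation}
\begin{aligned}
&\|g-\cE_Vg\|^2\le\Psi_g(V)\le q\|g-\cE_Vg\|^2,\\
&\|\cE_{V'}g-\cE_Vg\|^2\le\Psi_g(V)-\Psi_g(V').
\end{aligned}\label{eq:psi}
\end{equation}
Each $g\in\cL$ can be written as $g=g^{(i)}+\ip{x_i}{\nabla_ig}$, where $g^{(i)}$ and $\nabla_ig$ do not involve $x_i$. The influence of field $i$ is $\Inf_i(g)\triangleq\tr(P_i\Gamma_g)=\E|\nabla_ig|^2$. The influences sum to at most $q\|g\|^2$.

We count operations on real numbers. An eigendecomposition costs a polynomial in the size of the matrix, and the real roots of a univariate polynomial of bounded degree have unit cost.

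\subsection{Learning without the Moment Tensor}

The direct extension of the second order method would estimate the error $r=f^*-f^{(t)}$ from the tensor $\E[r(x)x^{\otimes q}]$. Methods that only use such correlations need about $d^{q/2}$ samples, even on Gaussian inputs \citep{dls}. A nonlinear function of the label can do better. This is the idea of the filtered PCA of \citet{cm}, which builds on the principal Hessian directions of \citet{li}. We use two such functions, one for light directions and one for heavy fields.

Let $V$ be the subspace found so far and let $h\approx\Pi\cE_Vr$. For light directions we use the matrix
\begin{equation}
A\triangleq\E\big[(r-h)^p(xx^\top-I)\big] \label{eq:A}
\end{equation}
with a large even $p$. The light directions that $V$ misses are nearly Gaussian, and $r-h$ has nearly zero mean over them. The weight $(r-h)^p$ then increases their total second moment. This holds for each fixed value of the other variables, so the heavy fields cannot cancel the signal. Skewness and kurtosis may create further eigenvectors of $A$. We keep those as well, since $\|A\|_F$ is bounded and there are few of them.

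For heavy fields we use the squared label, as \citet{apvz} do for sparse polynomials. If $m=1$, then at every order $q$,
\begin{equation}
\E[(r+\xi)^2\mid x_i]=\Inf_i(r)\,x_i^2+\text{an affine function of }x_i. \label{eq:square}
\end{equation}
The influence can be read from Eq.~(\ref{eq:square}) exactly when $1,x_i,x_i^2$ are linearly independent. With $\kappa_i=\E x_i^3$ and $\phi_i=\E x_i^4$, their Gram determinant is $\phi_i-1-\kappa_i^2$.

\begin{defn}[Moment Invertible Property, \citealp{lin17}]
Let $m=1$. The distribution of $x$ is $\tau$-MIP if $\phi_i-1-\kappa_i^2\ge\tau$ for all $i$.
\end{defn}

The determinant vanishes only for two-point laws. We take $\tau\le1$ without loss of generality.

\section{The Residual-Moment-Sequence Method}

We first define an operation that finds the fields on which a subspace is concentrated. Put $H_0=\emptyset$ and
\[
H_{s+1}=H_s\cup\{i:\ell_i(V[H_s])>\theta\},\qquad \Peel(V,b,\theta)\triangleq H_b .
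\]
The method uses the following constants. Let $K=2k$ and $\delta=2^{-(q+1)/2}/(84\sqrt q)$. Theorem~\ref{thm:key} below supplies $p$, $\zeta$ and $c_0$. Put
\[
b=\Big\lceil \frac q{\zeta^{4}}\Big\rceil,\quad \theta=\frac{\zeta^2}{64(q+1)b},\quad c_1=\frac{\zeta^2}{2^{q+3}(b+1)^{2q}},\quad D_0=\Big\lceil K+\frac{2mq^3K}{\delta^2}\Big\rceil .
\]
The number of rounds $R$ is a constant fixed in Appendix~\ref{app:inner}. Every step uses fresh instances.

\begin{algorithm}[ht]
\caption{Residual Moment Sequence Method (RMS)}\label{alg:outer}
\begin{algorithmic}[1]
\STATE Set $f^{(0)}=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Run Algorithm~\ref{alg:inner} independently $\lceil C\log(2T/\eta)\rceil$ times on the labels $2^t(y-f^{(t)}(x))$.
\STATE Select an output $\hat r$ that is within $14\sqrt q\,\delta$ of more than half of the outputs. Set $\tilde f=f^{(t)}+2^{-t}\hat r$.
\STATE Find $f^{(t+1)}\in\cF_k$ with $\|f^{(t+1)}-\tilde f\|\le2^{-t-2}$ by Lemma~\ref{lem:round}.
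\ENDFOR
\STATE \textbf{Output:} $f^{(T)}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Estimating a residual}\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE A stream with noisy labels of some $r\in\cF_K$ with $\|r\|\le1$.
\STATE (Influence step.) Find a set $S_0$ of at most $C$ fields that contains every $i$ with $\Inf_i(r)>\theta$. Set $V=\R^{S_0}$.
\FOR{$R$ rounds}
\STATE (Regression step.) Find $g\in\cP_V$ with $\|g-\cE_Vr\|\le\zeta/2$. Set $h=\Pi g$.
\STATE (Spectral step.) Find a subspace $Z$ with $\|P_{Z^\perp}AP_{Z^\perp}\|_2\le c_0/2$, where $A$ is given by Eq.~(\ref{eq:A}).
\STATE (Peeling step.) Set $H=\Peel(V,b,\theta)$.
\STATE Replace $V$ by $V[H]+Z$.
\ENDFOR
\STATE Repeat the regression step. Let $V_0\subseteq V$ be spanned by the top $\min\{D_0,\dim V\}$ eigenvectors of $\Gamma_g$.
\STATE \textbf{Output:} $\hat r=\Pi\cE_{V_0}g$.
\end{algorithmic}
\end{algorithm}

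Given an accuracy $\epsilon\in(0,1/2)$ and a failure probability $\eta\in(0,1/2)$, put
\[
T=\lceil\log_2(1/\epsilon)\rceil,\qquad C_\eta\triangleq C(1+\sigma/\epsilon)^{C}\log(d)\log(2T/\eta).
\]

\begin{thm}\label{thm:mip}
Suppose $m=1$ and the distribution satisfies Eq.~(\ref{eq:dist}) and is $\tau$-MIP with $\tau>0$. For every $f^*\in\cF_k$ with $\|f^*\|\le1$, with probability at least $1-\eta$, Algorithm~\ref{alg:outer} produces $f^{(t)}\in\cF_k$ such that
\[
\|f^{(t)}-f^*\|\le2^{-t}\qquad\text{for all }t\le T .
\]
It makes one pass over the data and stores $C_\eta d$ numbers. Each iteration retrieves at most
\[
n=C_\eta\big[d+\tau^{-1}\log^C(e/\tau)\big]
\]
instances and performs at most $nd$ operations.
\end{thm}

The error in Theorem~\ref{thm:mip} is both the prediction error and the Euclidean error of the coefficients. The bounds are uniform over $\cF_k$. The subspace $U^*$ may be sparse, the tensors may be arbitrarily ill-conditioned, and the deleted diagonal may be arbitrarily larger than $f^*$. Without noise, $C_\eta$ is logarithmic and the convergence is global and linear. With noise, every accuracy is still reached from $\tilde O(d+1/\tau)$ samples, at a price polynomial in $\sigma/\epsilon$. The term $d$ is already necessary for linear functions.

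\subsection{Non-MIP Distribution}

Only the influence step uses the MIP. For general distributions we set $S_0=\emptyset$ and insert the following after the peeling step.
\begin{quote}
(Search step.) Among the sets $S$ of at most $q$ fields, find one that maximizes $\|\cE_{V[H\cup S]}r\|^2$ up to an additive error $c_1/2$. Replace $H$ by $H\cup S$.
\end{quote}

\begin{thm}\label{thm:nonmip}
For every $m$, every distribution satisfying Eq.~(\ref{eq:dist}) and every $f^*\in\cF_k$ with $\|f^*\|\le1$, the modified algorithm has the convergence, one-pass and memory guarantees of Theorem~\ref{thm:mip}. Each iteration retrieves at most $C_\eta d$ instances and performs at most $C_\eta d^{q+1}$ operations.
\end{thm}

So the MIP has no bearing on whether $\tilde O(d)$ samples suffice. The next theorem shows that it does matter for the running time. For $0\le\tau\le1$, let $\mu_\tau$ be the symmetric law on $\{0,\pm\sqrt{1+\tau}\}$ with mass $\tau/(1+\tau)$ at zero. It has unit variance, and its MIP constant is exactly $\tau$. A $q$-junta is a function $\{\pm1\}^d\to\{\pm1\}$ that depends on at most $q$ variables. The statistical query oracle $\mathrm{VSTAT}(n)$ of \citet{fgrvx} returns the mean $a$ of a $[0,1]$-valued function of $(x,y)$ within $\max\{1/n,\sqrt{a(1-a)/n}\}$.

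\begin{thm}\label{thm:lower}
Suppose $nq\tau\le1/10$. Consider an algorithm that, for every $f^*\in\cF_q$ with $\|f^*\|\le1$ and noise-free data from $\mu_\tau^{\otimes d}$, outputs $f\in\cF_q$ with $\|f-f^*\|\le4^{-q-1}$ with probability at least $9/10$.
\begin{enumerate}
\item[(a)] If it uses $n$ samples and time $t$, then the relevant variables of any $q$-junta can be found from $n$ uniform examples in time $t+O(nd+d^2)$, with probability at least $4/5$.
\item[(b)] If it only uses $\mathrm{VSTAT}(n)$, then it makes at least $\big(0.9\binom dq-1\big)/(4n^2)$ queries.
\end{enumerate}
\end{thm}

All known algorithms for $q$-juntas take time $d^{\Omega(q)}$ \citep{mos,valiant}. To see the threshold, fix $a>1$, let $\tau=d^{-a}$ and take $q$ large. With $\tilde O(1/\tau)$ samples the model is learned in time $\tilde O(d^{a+1})$, an exponent that does not depend on $q$. With $c/\tau$ samples it is still learnable by Theorem~\ref{thm:nonmip}, but statistical query algorithms need $\Omega(d^{q-2a})$ queries.

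\subsection{Polynomial Networks}

Models that keep the diagonal reduce to the HLM by taking the powers of each feature as its field.

\begin{cor}\label{cor:pn}
Let $t_1,\dots,t_d$ be independent real features. Let $f^*=\varphi(\sum_it_iu_i)$, where $u_i\in\R^k$, $\varphi$ is any polynomial of degree at most $q$, and $\E(f^*)^2\le1$.
\begin{enumerate}
\item[(a)] If the $t_i$ are uniform on $\{\pm1\}$, then $f^*$ is learned to $L^2$ error $\epsilon$ with the resources of Theorem~\ref{thm:nonmip}.
\item[(b)] Suppose $\|t_i\|_{\psi_2}\le\nu$ and $(\E t_i^{a+a'})_{0\le a,a'\le2q}\succeq I/\nu$, and the moments of each $t_i$ up to order $2q$ are known. Then $f^*$ is learned to $L^2$ error $\epsilon$ in one pass, with $C_\eta Td$ samples, $C_\eta Td^2$ operations and $C_\eta d$ memory.
\end{enumerate}
In both cases the success probability is at least $1-\eta$, and the output is an HLM of rank at most $\binom{k+q}{q}$.
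\end{cor}

For a suitable $\nu$, part (b) applies to i.i.d.\ features from any fixed sub-gaussian law with more than $2q$ support points, such as the uniform law on an interval.

\section{Theoretical Analysis}

In this section we state the steps of the analysis and derive Theorems~\ref{thm:mip} and~\ref{thm:nonmip} from them. We begin with the missing diagonal. Removing the fields of high leverage can create new ones indefinitely, as for the vector $(2^{-i})_i$. The next lemma says that a bounded number of rounds suffices for any one small set of fields, even an unknown one.

\begin{lem}\label{lem:peel}
Let $b\ge1$ be any integer, $0<\theta\le1/(2b)$ and $H=\Peel(V,b,\theta)$. Then $|H|\le b\dim(V)/\theta$. For every $J\subseteq[d]$ with $|J|\le b$ there is $H'\subseteq H$ such that, for all $i\in J\setminus H'$ and $v\in V$,
\[
\ell_i(V[H'])\le\theta,\qquad |v_i|^2\le\theta|v_{[d]\setminus H'}|^2,\qquad |v_{[d]\setminus H'}|^2\le2|v_{[d]\setminus(H'\cup J)}|^2 .
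\]
\end{lem}

Let $\Pi_B$ delete only those tensor entries that have two indices in the same field of $B$. Outside a bounded set $B$, the diagonal of a low-rank tensor is controlled by its off-diagonal part.

\begin{lem}\label{lem:diag}
Let $g\in\cP_W$ and $0<\gamma\le1$. There is a set $B$ with $|B|\le2q^3\dim(W)/\gamma$ such that $\|\Pi_Bg-\Pi g\|^2\le\gamma\|\Pi g\|^2$. Consequently, $r=\Pi g$ satisfies $\|r-\cE_{W[B]}r\|^2\le\gamma\|r\|^2$.
\end{lem}

These two lemmas take the place of incoherence. They also give the rank reduction in Algorithm~\ref{alg:outer}. For matrices, related approximation problems are studied by \citet{mmw}.

\begin{lem}\label{lem:round}
Suppose we are given $\varepsilon>0$ and $\tilde f\in\cF(V)$ with $\dim V\le D$, and some $f\in\cF_k$ satisfies $\|f-\tilde f\|\le\varepsilon$. Then we can find $f'\in\cF_k$ with $\|f'-\tilde f\|\le2^{(q+1)/2}\varepsilon$ in $C_Dd$ operations, where $C_D$ depends only on $D,q,k,m$.
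\end{lem}

Our central result is the following. If adding fields to $V$ does not help much, then the matrix $A$ detects a missing direction. No constant depends on $\dim V$, and the MIP is not assumed.

\begin{thm}[Residual moment inequality]\label{thm:key}
There are an even integer $p$ and constants $\zeta\in(0,\delta]$ and $c_0\in(0,1]$, depending only on $q,k,m,\nu$, with the following property. Let $r\in\cF_K$ with $\|r\|\le1$. Suppose that a subspace $V$ and $h\in\cL$ satisfy $\|r-\cE_Vr\|\ge\delta$, $\|h-\Pi\cE_Vr\|\le\zeta$ and
\begin{equation}
\Psi_r(V)-\Psi_r(V[B])\le\zeta^4|B|\qquad\text{for all }B\subseteq[d]. \label{eq:stable}
\end{equation}
Then $P_{V^\perp}\Gamma_rP_{V^\perp}$ has a unit eigenvector $u$ with eigenvalue at least $\zeta^2$ such that
\[
\E\big[(r-h)^p(\ip ux^2-1)\big]\ge c_0 .
\]
\end{thm}

Splitting the coordinates into a heavy part and a nearly Gaussian part is a standard use of the invariance principle \citep{moo}. Theorem~\ref{thm:key} needs a version in which only a few directions are light and the polynomials are otherwise arbitrary. We prove it in Appendix~\ref{app:key} by approximate integration by parts, in the manner of Stein's method.

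It remains to bound the cost of Algorithm~\ref{alg:inner} and to show that it succeeds. Let $\rho\ge1$ bound the $\psi_2$-norm of the noise in its input.

\begin{lem}\label{lem:cost}
Fix a constant $\beta>0$, and suppose $\dim V\le C\rho^C$. Given that the earlier steps succeeded, each step below can be carried out in one pass with failure probability at most $\beta$ and memory $C\rho^Cd\log d$.
\begin{enumerate}
\item[(a)] The regression step uses $C\rho^C$ instances.
\item[(b)] The search step uses $C\rho^C\log d$ instances and $C\rho^Cd^{q+1}\log d$ operations.
\item[(c)] The spectral step uses $C\rho^Cd\log d$ instances, and $\dim Z\le C\rho^C$. Moreover $\|A\|_F\le C$.
\item[(d)] Under the $\tau$-MIP, the influence step uses $C\rho^C\tau^{-1}\log^C(e/\tau)\log d$ instances.
\end{enumerate}
In (a), (c) and (d), each instance costs $C\rho^Cd$ operations.
\end{lem}

\begin{lem}\label{lem:inner}
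With probability at least $3/4$, Algorithm~\ref{alg:inner} outputs $\hat r\in\cF_{D_0}$ with $\|\hat r-r\|\le7\sqrt q\,\delta$, and $\dim V\le C\rho^C$ throughout. This holds both for the version with the influence step and for the version with the search step.
\end{lem}

\begin{proof}[Proof of Theorems~\ref{thm:mip} and~\ref{thm:nonmip}]
Suppose $f^{(t)}\in\cF_k$ and $\|f^{(t)}-f^*\|\le2^{-t}$, as holds for $t=0$. Then $r=2^t(f^*-f^{(t)})$ lies in $\cF_K$ and has norm at most one. For $t<T$ we may take $\rho=1+\sigma/\epsilon$. A run of Algorithm~\ref{alg:inner} that exceeds the resource bounds above is stopped and outputs zero.

By Lemma~\ref{lem:inner} and Hoeffding's inequality, with probability at least $1-\eta/T$ more than half of the outputs are within $7\sqrt q\,\delta$ of $r$. Then the selection is possible, and the selected output is within $21\sqrt q\,\delta$ of $r$. By the choice of $\delta$,
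\[
\|\tilde f-f^*\|\le2^{-(q+1)/2}\,2^{-t-2}.
\]
Lemma~\ref{lem:round} with $D=k+D_0$ finds $f^{(t+1)}$ in $O(d)$ operations, and the triangle inequality gives $\|f^{(t+1)}-f^*\|\le2^{-t-1}$. A union bound over $t$ proves convergence. The resource bounds follow from Lemma~\ref{lem:cost}, because $R$ is a constant.
\end{proof}

\section{Conclusion}

Diagonal-free low-rank models of every fixed order can be learned in one pass from a nearly linear number of samples, on all sub-gaussian product distributions and with no assumption on the factors. The MIP constant determines how many samples make the running time linear in the size of the data. We have not determined the best dependence on the rank or on the noise level, and our proofs rely on the independence of the fields.

\appendix

\section{Preliminary}\label{app:prelim}

\paragraph{Moments.} For every $a\ge2$ there is $C_a$, depending only on $a,q,m,\nu$, such that
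\begin{equation}
\|g(x)\|_{L^a}\le C_a\|g\|\qquad\text{for all }g\in\cL. \label{eq:hyper}
\end{equation}
This standard bound follows by induction on the degree. Write $g=\E g+\sum_i\ip{x_i}{g_i}$, where $g_i$ depends on $x_1,\dots,x_{i-1}$ and has smaller degree. The squared norms of the components of all the $g_i$ sum to at most $\|g\|^2$. Now apply Burkholder's inequality $\|\sum_iX_i\|_{L^a}^2\le C_a\sum_i\|X_i\|_{L^a}^2$ for martingale differences, and use the independence of $x_i$ and $g_i$.

\paragraph{Evaluation.} Let $v^1,\dots,v^D$ be an orthonormal basis of $V$, and let $\{\chi_\alpha\}_{|\alpha|\le q}$ be the corresponding orthonormal Hermite basis of $\cP_V$. Put $v(\omega)=\sum_a\omega_av^a$. Up to degree $q$ in $\omega$,
\begin{equation}
\sum_\alpha\frac{\omega^\alpha}{\sqrt{\alpha!}}\,\Pi\chi_\alpha=\sum_{j\le q}\frac1{j!}\Pi\ip{v(\omega)^{\otimes j}}{\He_j}=\prod_{i=1}^d\big(1+\ip{v(\omega)_i}{x_i}\big). \label{eq:gen}
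\end{equation}
Multiplying truncated polynomials in $\omega$ gives all values $\Pi\chi_\alpha(x)$ in $d\cdot\mathrm{poly}(D)$ operations. This is the dynamic program of \citet{hofm}. In the same way, the inner products $\ip{\Pi\chi_\alpha}{\Pi\chi_{\alpha'}}$ are read from $\prod_i(1+\ip{v(\omega)_i}{v(\omega')_i})$. So distances between stored models are computed exactly at the same cost.

\paragraph{Median trick.} If an estimate is accurate with probability $3/4$, then the median of $O(\log(1/\beta))$ independent copies is accurate with probability $1-\beta$.

\paragraph{Polynomial inequalities.} Let $P$ be a real polynomial of bounded degree in a bounded number of variables. Cylindrical algebraic decomposition finds a point of $\{P\le0\}$, if there is one, with a bounded number of arithmetic operations, comparisons and extractions of real roots \citep[Chapter 11]{bpr}.

\section{Proofs of Lemmas \ref{lem:peel}, \ref{lem:diag} and \ref{lem:round}}

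\begin{proof}[Proof of Lemma~\ref{lem:peel}]
The space $V[H_s]$ is the orthogonal sum of $\R^{H_s}$ and $\{v_{[d]\setminus H_s}:v\in V\}$. So the leverages of the fields outside $H_s$ sum to at most $\dim V$, and each round adds at most $\dim(V)/\theta$ fields.

The $b+1$ sets $H_{s+1}\setminus H_s$ with $0\le s\le b$ are disjoint, so one of them misses $J$. Take $H'=H_s$ for that $s$. The first inequality holds by definition. The second follows because $v_{[d]\setminus H'}\in V[H']$. Summing it gives $|v_{J\setminus H'}|^2\le\frac12|v_{[d]\setminus H'}|^2$, which is the third.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
Let $\theta'=\gamma/(2q^2)$ and $B=\Peel(W,q,\theta')$. Consider a tensor $M_j\in W^{\otimes j}$ of $g$ with $j\ge2$. Fix indices $(a_2,\dots,a_j)$ that repeat no field of $B$, and such that the field $i$ of $a_2$ is not in $B$. Let $J$ be the set of their fields. The fibre $w=M_j(\cdot,a_2,\dots,a_j)$ lies in $W$, so Lemma~\ref{lem:peel} gives
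\[
|w_i|^2\le2\theta'|w_{[d]\setminus J}|^2 .
\]
Sum this over all such $(a_2,\dots,a_j)$. The left side collects every entry kept by $\Pi_B$ whose first two indices share a field. The right side contains only entries kept by $\Pi_B$, each at most once. By symmetry the same bound holds for each of the $\binom j2$ pairs of positions. Therefore
\[
\|\Pi_Bg-\Pi g\|^2\le q^2\theta'\|\Pi_Bg\|^2=\frac\gamma2\big(\|\Pi_Bg-\Pi g\|^2+\|\Pi g\|^2\big),
\]
which gives the first claim.

Choose an orthonormal basis of $W[B]$ that contains the coordinate vectors of $\R^B$. Then $\Pi_B$ either keeps or deletes each element of the corresponding Hermite basis. So $\Pi_Bg\in\cP_{W[B]}$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $b'=2q^3(D+k)$ and compute $H=\Peel(V,b',1/(2b'))$. We first show that a solution exists whose subspace lies in $V[H]$.

Write $f=\Pi g$ with $g\in\cP_U$ and $\dim U\le k$. Write $\tilde f=\Pi\tilde g$ with $\tilde g\in\cP_V$, and put $\Delta=g-\tilde g$. Lemma~\ref{lem:diag} with $\gamma=1$ gives a set $B$ with $|B|\le b'$ and $\|\Pi_B\Delta\|\le\sqrt2\,\varepsilon$. Take $H'\subseteq H$ from Lemma~\ref{lem:peel} with $J=B$. By its third inequality, the linear map
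\[
v_{[d]\setminus(H'\cup B)}\longmapsto v_{[d]\setminus H'}\qquad(v\in V)
\]
is well defined and has norm at most $\sqrt2$. Extend it by zero on the orthogonal complement of its domain in $\R^{[d]\setminus H'}$, and by the identity on $\R^{H'}$. Call the result $Q$. Then $\|Q\|_2\le\sqrt2$, the range of $Q$ lies in $V[H]$, and $Q$ fixes $V$ pointwise. On the coordinate vectors of each field of $B$, the map $Q$ is either the identity or zero.

Let $Q$ act on $\cP$ by $M_j\mapsto Q^{\otimes j}M_j$. Consider an elementary tensor with two indices in the same field of $B$. Either $Q$ sends it to zero, or $Q$ keeps those two indices and $\Pi$ then deletes it. Hence $\Pi Q=\Pi Q\Pi_B$. The model $f'=\Pi Qg$ lies in $\cF(QU)$, and since $Q\tilde g=\tilde g$,
\[
\|f'-\tilde f\|=\|\Pi Q\Pi_B\Delta\|\le2^{q/2}\sqrt2\,\varepsilon .
\]

The dimension of $V[H]$ is bounded in terms of $D,q,k,m$. Parametrize a candidate $f'$ by $k$ vectors of $V[H]$ and by the coefficients of its tensors with respect to those vectors. Then $\|f'-\tilde f\|^2-2^{q+1}\varepsilon^2$ is a polynomial of bounded degree in boundedly many parameters. By Appendix~\ref{app:prelim}, we compute it and find a point where it is nonpositive in $C_Dd$ operations.
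\end{proof}

\section{Proof of Theorem \ref{thm:key}}\label{app:key}

We need two lemmas. The first is a moment version of the observation of \citet{cm} that a large label forces a large input. It holds for all polynomials without normalization, which allows us to average it.

\begin{lem}\label{lem:tilt}
There is an even $p$, depending only on $q$ and $K$, such that every polynomial $g$ of degree at most $q$ in $G\sim\mathcal N(0,I_n)$ with $0\le n\le K$ satisfies
\[
\E\big[g^p(|G|^2-n)\big]\ge\tfrac12\E g^p-(K+1)2^p(\E g)^p .
\]
\end{lem}

\begin{proof}
In this proof $C_q$ depends only on $q$. Let $g=\sum_j\ip{M_j}{\He_j}$ and $L=(\E g^p)^{1/p}$. For $|v|^2\le p-1$, H\"older's inequality gives
\[
\Big|\sum_j\ip{M_j}{v^{\otimes j}}\Big|=\big|\E\big[g(G)e^{\ip vG-|v|^2/2}\big]\big|\le Le^{|v|^2/(2p-2)}\le\sqrt e\,L .
\]
Interpolating along lines through the origin and then polarizing, we see that $M_j$ has norm at most $C_qp^{-j/2}L$ as a multilinear form. So for $|z|^2\le n+1$,
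\[
|g(z)-\E g|\le C_qL\sum_{j=1}^qp^{-j/2}\,\E(|z|+|G|)^j\le L/4,
\]
provided $p\ge C_qK$. On this ball we get $g^p\le2^p(\E g)^p+2^{-p}L^p$. Since $|G|^2-n\ge1-(n+1)\mathbf 1\{|G|^2\le n+1\}$,
\[
\E[g^p(|G|^2-n)]\ge L^p-(K+1)\big[2^p(\E g)^p+2^{-p}L^p\big].
\]
Taking also $2^p\ge2(K+1)$ completes the proof.
\end{proof}

Call a polynomial \emph{tame} if it is a sum of $O(1)$ products, each having $O(1)$ factors from $\cL$ of norm $O(1)$. Tame polynomials are closed under products. They are also closed under the directional derivative $D_u$ along a unit vector, since $D_u$ maps $\cL$ to $\cL$ with norm at most $\sqrt q$. Throughout this appendix, the constants in $O(\cdot)$ do not depend on $\zeta$.

\begin{lem}\label{lem:resample}
Let $u^1,\dots,u^n$ be orthonormal with span $U$, where $n\le K$ and $|u^a_i|\le\zeta$ for all $a$ and all fields $i$. Let $x'=P_{U^\perp}x+\sum_aG_au^a$, with $G\sim\mathcal N(0,I_n)$ independent of $x$. Then every tame $F$ satisfies $\E F(x)=\E F(x')+O(\zeta)$.
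\end{lem}

\begin{proof}
Write $z_a=\ip{u^a}{x}$ and $D_a=D_{u^a}$. We first show that every tame $F$ satisfies
\begin{equation}
\E[z_aF]=\E[D_aF]+O(\zeta). \label{eq:ibp}
\end{equation}
It suffices to take $F=\prod_lg_l$ with $g_l\in\cL$ and $\|g_l\|\le1$. Fix a field $i$ and expand
\[
F=\sum_SF_S,\qquad F_S=\prod_{l\in S}\ip{x_i}{\nabla_ig_l}\prod_{l\notin S}g_l^{(i)} .
\]
If $|S|\le1$, then $\E[\ip{u^a_i}{x_i}F_S]=\E\ip{u_i^a}{\nabla_iF_S}$, because $x_i$ has mean zero and identity covariance. If $|S|\ge2$, then H\"older's inequality and Eq.~(\ref{eq:hyper}) bound both expectations in absolute value by
\[
C\zeta\prod_{l\in S}\Inf_i(g_l)^{1/2}\le C\zeta\sum_l\Inf_i(g_l).
\]
Summing over $i$ gives Eq.~(\ref{eq:ibp}), since the influences of each $g_l$ sum to at most $q$.

Taylor's formula gives $F(x)=\sum_\alpha z^\alpha F_\alpha(x)$ and $F(x')=\sum_\alpha G^\alpha F_\alpha(x)$, where
\[
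F_\alpha(x)=\frac{(D^\alpha F)(P_{U^\perp}x)}{\alpha!}=\sum_{\beta}\frac{(-z)^\beta}{\alpha!\,\beta!}D^{\alpha+\beta}F(x).
\]
The first expression shows that $D_aF_\alpha=0$, and the second shows that $F_\alpha$ is tame. So Eq.~(\ref{eq:ibp}) yields
\[
\E[z_az^\beta F_\alpha]=\beta_a\E[z^{\beta-e_a}F_\alpha]+O(\zeta).
\]
This is the recursion for Gaussian moments. By induction on the degree, $\E[z^\alpha F_\alpha]=\E[G^\alpha]\,\E[F_\alpha]+O(\zeta)$. Summing over $\alpha$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Take $p$ from Lemma~\ref{lem:tilt}. We choose $\zeta$ at the end. Let $r\in\cF(W)$ with $\dim W\le K$, and write $\Psi=\Psi_r$ and $\Gamma'=P_{V^\perp}\Gamma_rP_{V^\perp}$.

\emph{Step 1: the missing directions are few and light.} Lemma~\ref{lem:diag} with $\gamma=\zeta^2$ and Eq.~(\ref{eq:psi}) give a set $B$ with $|B|=O(\zeta^{-2})$ and $\Psi(W[B])\le q\zeta^2$. Let $Y$ be the orthogonal complement of $V[B]$ in $V[B]+W$. Then $\dim Y\le K$, and by Eq.~(\ref{eq:stable}),
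\[
\tr(\Gamma')-\tr(P_Y\Gamma')=\Psi(V)-\Psi(V[B])+\Psi(V[B]+W)=O(\zeta^2).
\]
So the eigenvalues of $\Gamma'$ after the $K$ largest sum to $O(\zeta^2)$. Among the top $K$ orthonormal eigenvectors, let $u^1,\dots,u^n$ be those with eigenvalue at least $\zeta^2$, and let $U\subseteq V^\perp$ be their span. Then $\Psi(V+U)=O(\zeta^2)$, so $\|r-\cE_{V+U}r\|=O(\zeta)$. Since $\cE_{U^\perp}\cE_{V+U}=\cE_V$, we obtain
\begin{equation}
\|\cE_{U^\perp}r-\cE_Vr\|=O(\zeta). \label{eq:close}
\end{equation}
The matrix $P_{V^\perp}P_iP_{V^\perp}$ lies between $0$ and $I$, and its range is the orthogonal complement of $V$ in $V[\{i\}]$. By Eq.~(\ref{eq:stable}),
\[
\zeta^2|u_i^a|^2\le\tr(P_i\Gamma')\le\Psi(V)-\Psi(V[\{i\}])\le\zeta^4 .
\]
So Lemma~\ref{lem:resample} applies to $U$. We keep its notation $x'$, $z_a$ and $D_a$.

\emph{Step 2: the residual has small mean over $U$ in the Gaussian norm.} The Gaussian adjoint of $D_a$ is $D_a^*=z_a-D_a$. It has norm at most $\sqrt q$ on polynomials of degree below $q$. On $\cP$ we have
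\begin{equation}
\cE_{U^\perp}=\sum_{|\alpha|\le q}\frac{(-1)^{|\alpha|}}{\alpha!}(D^*)^\alpha D^\alpha . \label{eq:normal}
\end{equation}
Indeed, $(D_a^*)^jD_a^j/j!$ multiplies the Hermite polynomial of degree $l$ in $z_a$ by $\binom lj$, and $\sum_j(-1)^j\binom lj$ vanishes unless $l=0$. This is the operator form of the variance expansion of \citet{hk}.

For $w\in\cL$ of degree below $q$,
\[
D_a^*w=\sum_i\ip{u_i^a}{x_i}w^{(i)}+\sum_i(u_i^a)^\top(x_ix_i^\top-I)\nabla_iw .
\]
The first sum lies in $\cL$. The $i$-th term of the second sum has Hermite degree exactly two in field $i$ and is affine in every other field. These terms are therefore orthogonal, and their squared norms are at most $2\zeta^2\Inf_i(w)$. Hence $\|(I-\Pi)D_a^*w\|\le\sqrt{2q}\,\zeta\|w\|$. By induction on $|\alpha|$, each term of Eq.~(\ref{eq:normal}) applied to $r$ is within $O(\zeta)$ of $\cL$. So $\|(I-\Pi)\cE_{U^\perp}r\|=O(\zeta)$.

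Together with Eq.~(\ref{eq:close}) and the assumption on $h$, this shows that $h$ is within $O(\zeta)$ of both $\cE_{U^\perp}r$ and $\cE_Vr$. For small $\zeta$, the residual $s=r-h\in\cL$ therefore satisfies
\begin{equation}
\delta/2\le\|s\|\le2,\qquad\|\cE_{U^\perp}s\|=O(\zeta). \label{eq:s}
\end{equation}

\emph{Step 3: the same holds under the data distribution.} Let $\bar s(x)=\E_Gs(x')$. This polynomial need not lie in $\cL$, so Eq.~(\ref{eq:s}) does not bound $\E\bar s^2$ directly. For fixed $x$, apply Eq.~(\ref{eq:normal}) to the polynomial $G\mapsto s(x')$ and take the inner product with that polynomial. This gives
\[
\bar s(x)^2=\sum_\alpha\frac{(-1)^{|\alpha|}}{\alpha!}\E_G\big[(D^\alpha s)(x')^2\big].
\]
Take the expectation over $x$. Each $D^\alpha s$ lies in $\cL$, so Lemma~\ref{lem:resample} and Eq.~(\ref{eq:normal}) give
\[
\E\bar s^2=\sum_\alpha\frac{(-1)^{|\alpha|}}{\alpha!}\|D^\alpha s\|^2+O(\zeta)=\|\cE_{U^\perp}s\|^2+O(\zeta)=O(\zeta).
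\]
By Jensen's inequality, Lemma~\ref{lem:resample} and Eq.~(\ref{eq:hyper}), we have $\E\bar s^{2p-2}\le\E s(x')^{2p-2}=O(1)$. The Cauchy--Schwarz inequality now gives $\E\bar s^p=O(\sqrt\zeta)$.

\emph{Step 4: conclusion.} Apply Lemma~\ref{lem:resample}, then Lemma~\ref{lem:tilt} for each fixed $x$, and then Lemma~\ref{lem:resample} again:
\begin{align*}
\sum_{a=1}^n\E\big[s(x)^p(z_a^2-1)\big]&=\E\big[s(x')^p(|G|^2-n)\big]+O(\zeta)\\
&\ge\tfrac12\E s(x')^p-(K+1)2^p\,\E\bar s^p-O(\zeta)\\
&\ge\tfrac12\E s(x)^p-O(\sqrt\zeta)\ \ge\ \tfrac12(\delta/2)^p-O(\sqrt\zeta).
\end{align*}
Choose $\zeta\le\delta$ so small that the right side is at least $\frac14(\delta/2)^p$. Then $n\ge1$, and one of the $u^a$ satisfies the claim with $c_0=(\delta/2)^p/(4K)$.
\end{proof}

\section{Proof of Lemma \ref{lem:cost}}

Here $y=r(x)+\xi$ denotes the input label of Algorithm~\ref{alg:inner}, so $\|\xi\|_{\psi_2}\le\rho$.

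\begin{proof}[Proof of (a) and (b)]
The coefficient of $\chi_\alpha$ in $\cE_Vr$ is $\ip r{\Pi\chi_\alpha}=\E[y\,\Pi\chi_\alpha(x)]$. By Eq.~(\ref{eq:hyper}), the variable in this expectation has variance at most $C\rho^2$. There are $C\rho^C$ coefficients, so Chebyshev's inequality and Eq.~(\ref{eq:gen}) give (a).

For (b), store $C\rho^C\log d$ instances. For each set $S$ in turn, compute an orthonormal basis of $V[H\cup S]$ and estimate the coefficients of $\cE_{V[H\cup S]}r$ with the median trick. There are at most $(d+1)^q$ sets. By a union bound, all the squared norms are estimated within $c_1/4$. Return the set with the largest estimate.
\end{proof}

\begin{proof}[Proof of (c)]
Let $w$ be a random weight with $\|w\|_{L^8}\le L$, where $L\ge1$, and put $A_w=\E[w(xx^\top-I)]$. For a symmetric matrix $S$ we have $\mathrm{Var}(x^\top Sx)\le C\|S\|_F^2$. This is because the off-diagonal blocks give an element of $\cL$ and the diagonal blocks give a sum of independent terms. By duality,
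\[
\|A_w\|_F\le CL .
\]
Since $\|r-h\|\le2$, Eq.~(\ref{eq:hyper}) gives in particular $\|A\|_F\le C$.

\emph{Removing the noise.} Let $s=r-h$. By independence,
\[
A_{(y-h)^a}=\sum_{j=1}^a\binom aj\E[\xi^{a-j}]\,A_{s^j}.
\]
Inverting this triangular system writes $A=A_{s^p}$ as a combination of the matrices $A_{(y-h)^a}$, $1\le a\le p$, with coefficients at most $C\rho^p$ in absolute value. It therefore suffices to find, for each observable weight $w=(y-h)^a$, a subspace $Z$ with
\[
\|P_{Z^\perp}A_wP_{Z^\perp}\|_2\le\varepsilon\triangleq c\rho^{-p},
\]
and to add these $p$ subspaces. For these weights $L=C\rho^p$.

\emph{The procedure.} We use a noisy power iteration \citep{hp} with a stopping rule. Start from $Z=0$. A \emph{run} draws $v_0$ uniformly from the unit sphere of $Z^\perp$ and computes
\[
v_{l+1}=P_{Z^\perp}\hat A_lv_l,\qquad l=0,\dots,l_0-1 .
\]
Here $\hat A_l$ is the average of $w(xx^\top-I)$ over $n$ fresh instances. It is applied to $v_l$ without being formed. At the first $l$ with $|v_{l+1}|>\varepsilon|v_l|/2$, we add $v_l$ to $Z$ and start a new run. If there is no such $l$, or if $Z^\perp=0$, we return $Z$.

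We allow $n_0=\lceil CL^2/\varepsilon^2\rceil$ runs, where $C$ is such that $n_0>16\|A_w\|_F^2/\varepsilon^2$. Put $\beta'=\beta/(4pn_0)$ and $l_0=\lceil\log_2(2\sqrt{md}/\beta')\rceil$. We take $n=C\rho^Cd$ with $C$ large enough for the bounds below.

\emph{Few vectors are added.} For a unit vector $v$, let $X=w(xx^\top-I)v-A_wv$. By H\"older's inequality and Eq.~(\ref{eq:hyper}), $\E\ip Xe^4\le CL^4$ for every unit vector $e$. So the covariance $\Sigma$ of $X$ is at most $CL^2I$, and $\E|X|^4\le CL^4d^2$. The average $\bar X$ of $n\ge d$ copies satisfies
\[
\E|\bar X|^2\le\frac{CL^2d}n,\qquad\mathrm{Var}|\bar X|^2\le\frac{\E|X|^4}{n^3}+\frac{2\|\Sigma\|_F^2}{n^2}\le\frac{CL^4}n .
\]
By Chebyshev's inequality, $|\bar X|\le\varepsilon/4$ except with probability $CL^4/(\varepsilon^4n)$. So this holds for all of the at most $n_0l_0$ batches, except with probability $\beta/(2p)$. On that event every added vector, once normalized, has $|A_wv|\ge\varepsilon/4$. The added vectors are orthogonal, so there are fewer than $n_0$ of them.

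\emph{The procedure does not return early.} Suppose that at the start of a run, $P_{Z^\perp}A_wP_{Z^\perp}$ has a unit eigenvector $e$ with eigenvalue $\lambda$, where $|\lambda|>\varepsilon$. The sequence $Y_l=\lambda^{-l}\ip e{v_l}$, stopped when the run ends, is a martingale. While the run continues, $|v_l|\le(\varepsilon/2)^l$. So the $l$-th increment has variance at most $CL^24^{-l}/(n\varepsilon^2)$.

With probability at least $1-\beta'$ the random start has $|Y_0|\ge\beta'/\sqrt{md}$. If the run adds no vector, then $|Y_{l_0}|\le2^{-l_0}\le\beta'/(2\sqrt{md})$. By Chebyshev's inequality, both happen with probability at most $CL^2d/(n\varepsilon^2\beta'^2)\le\beta'$. So each run returns wrongly with probability at most $2\beta'$. A union bound over the runs and the $p$ weights completes the proof.
\end{proof}

\begin{proof}[Proof of (d)]
For every $i$, regress $y^2$ on $(1,x_i,x_i^2)$ by least squares over $n$ instances. By Eq.~(\ref{eq:square}), the true coefficient of $x_i^2$ is $\Inf_i(r)$.

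For the analysis let $\tau_i=\phi_i-1-\kappa_i^2\ge\tau$ and $\pi=(x_i^2-\kappa_ix_i-1)/\sqrt{\tau_i}$. The functions $(1,x_i,\pi)$ are orthonormal. Eq.~(\ref{eq:dist}) gives $\mathbb P(|x_i|>a)\le C\exp(-ca^{1/\nu})$. Splitting at $|x_i|=C\log^\nu(e/\tau)$, we obtain
\[
\E[(1+x_i^4)\pi^2]\le L_\tau\triangleq C\log^C(e/\tau),\qquad \E\pi^4\le CL_\tau/\tau .
\]
So for $n\ge CL_\tau/\tau$, the empirical Gram matrix of $(1,x_i,\pi)$ is at least $I/2$ with probability at least $7/8$.

The regression error $e=y^2-\E[y^2\mid x_i]$ satisfies $\E[e^2\mid x_i]\le C\rho^4(1+x_i^4)$ by Eq.~(\ref{eq:hyper}). So the empirical mean of $e\cdot(1,x_i,\pi)$ has norm at most $C\rho^2\sqrt{L_\tau/n}$ with probability at least $7/8$. On both events, the coefficient of $x_i^2$ has error at most $C\rho^2\sqrt{L_\tau/(n\tau)}$. This is at most $\theta/4$ for $n=C\rho^4L_\tau/\tau$.

Take medians over $O(\log d)$ batches, and let $S_0$ consist of the fields whose estimate is at least $\theta/2$. With probability at least $1-\beta$, this set contains every field of influence above $\theta$, and $|S_0|\le4q/\theta$.
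\end{proof}

\section{Proof of Lemma \ref{lem:inner}}\label{app:inner}

\begin{proof}
Assume first that every step succeeds. Write $\Psi=\Psi_r$ and define the potential
\[
\Phi(V)=\|r-\cE_Vr\|^2+\min_{J\subseteq[d]}\big\{\Psi(V[J])+\zeta^4|J|\big\}\in[0,q+1].
\]
Neither term increases when $V$ grows. We show that a round that starts with $\|r-\cE_Vr\|\ge2\delta$ decreases $\Phi$ by a constant $c_2$ that does not depend on $\rho$ or $\dim V$. Let $J$ attain the minimum. Then $|J|\le b$, and by minimality the subspace $V[J]$ satisfies Eq.~(\ref{eq:stable}). The set $J$ is used only in the analysis.

\emph{Case 1: $\|\cE_{V[J]}r-\cE_Vr\|\le\zeta/2$.} Then $\|r-\cE_{V[J]}r\|\ge\delta$ and $\|h-\Pi\cE_{V[J]}r\|\le\zeta$. Theorem~\ref{thm:key} applied to $V[J]$ gives a unit vector $u\perp V[J]$ with
\[
c_0\le u^\top Au\le c_0/2+2\|A\|_2|P_Zu| .
\]
Since $\|A\|_2\le C$, we get $|P_Zu|\ge c$. Let $Y$ be the orthogonal complement of $V[J]$ in $V[J]+Z$. Then $|P_Yu|=|P_{V[J]+Z}u|\ge|P_Zu|$. The vector $u$ is an eigenvector of $P_{V[J]^\perp}\Gamma_rP_{V[J]^\perp}$ with eigenvalue at least $\zeta^2$, so
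\[
\Psi(V[J])-\Psi(V[J]+Z)=\tr(P_Y\Gamma_r)\ge\zeta^2|P_Yu|^2\ge c^2\zeta^2 .
\]
Thus the second term of $\Phi$ decreases by a constant.

\emph{Case 2: $\|\cE_{V[J]}r\|^2-\|\cE_Vr\|^2>\zeta^2/4$.} Take $H'\subseteq\Peel(V,b,\theta)$ from Lemma~\ref{lem:peel}, and put $V'=V[H']$ and $J'=J\setminus H'$. If $\|\cE_{V'}r\|^2-\|\cE_Vr\|^2\ge\zeta^2/8$, the peeling step decreases the first term of $\Phi$ by that amount. Otherwise
\begin{equation}
\|\Delta\|^2\ge\zeta^2/8,\qquad\text{where }\Delta\triangleq\cE_{V'[J']}r-\cE_{V'}r . \label{eq:gain}
\end{equation}
Let $w_a=P_{V'^\perp}e_a$, where $a$ ranges over the coordinates of the fields in $J'$. These vectors span the orthogonal complement $Y$ of $V'$ in $V'[J']$. Since $\sum_{i\in J'}\ell_i(V')\le b\theta\le1/2$, their Gram matrix lies between $I/2$ and $I$.

Consider the version with the influence step. A field $i\in J'$ has $\ell_i(V')\le\theta<1$, so $i\notin S_0$ and $\Inf_i(r)\le\theta$. We have $P_Y\preceq2\sum_aw_aw_a^\top$ and $\|\Gamma_r\|_2\le q$. By Eq.~(\ref{eq:psi}),
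\begin{align*}
\|\Delta\|^2\le\tr(P_Y\Gamma_r)\le2\sum_aw_a^\top\Gamma_rw_a&\le4\sum_{i\in J'}\big[\Inf_i(r)+q\,\ell_i(V')\big]\\
&\le4(q+1)b\theta=\zeta^2/16 .
\end{align*}
So Eq.~(\ref{eq:gain}) cannot occur in this version.

Consider now the version with the search step. Expand the tensors of $\Delta$ in the basis formed by the $w_a$ and an orthonormal basis of $V'$. Group the terms by the set $S\subseteq J'$ of fields whose vectors $w_a$ they contain. This gives $\Delta=\sum_{|S|\le q}\Delta_S$ with $\Delta_S\in\cP_{V'[S]}$. The bound on the Gram matrix gives $\|\Delta_S\|\le2^{q/2}\|\Delta\|$. Hence
\begin{align*}
\|\Delta\|^2=\ip{r-\cE_{V'}r}{\Delta}&=\sum_S\ip{\cE_{V'[S]}r-\cE_{V'}r}{\Delta_S}\\
&\le(b+1)^q2^{q/2}\|\Delta\|\max_S\|\cE_{V'[S]}r-\cE_{V'}r\| .
\end{align*}
By Eq.~(\ref{eq:gain}), some $S$ has $\|\cE_{V'[S]}r\|^2\ge\|\cE_Vr\|^2+c_1$. Since $V'[S]\subseteq V[H\cup S]$, the search step decreases the first term of $\Phi$ by at least $c_1/2$.

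This proves the claim about $\Phi$. We take $R=\lceil(q+1)/c_2\rceil+1$, so that $\|r-\cE_Vr\|<2\delta$ after the last round. The final regression step then gives $\|g-r\|\le3\delta$.

By Lemma~\ref{lem:diag} with $\gamma=\delta^2$, some subspace $W'$ of dimension at most $D_0$ has $\|r-\cE_{W'}r\|\le\delta$. So $\|g-\cE_{W'}g\|\le4\delta$. The subspace $V_0$ minimizes $\Psi_g$ among subspaces of dimension at most $D_0$. By Eq.~(\ref{eq:psi}),
\[
\|g-\cE_{V_0}g\|^2\le\Psi_g(V_0)\le\Psi_g(W')\le16q\delta^2 .
\]
Since $\Pi r=r$, we conclude that $\|\hat r-r\|\le4\sqrt q\,\delta+3\delta\le7\sqrt q\,\delta$.

Finally, each round multiplies $\dim V$ by at most $1+mb/\theta$ and adds at most $C\rho^C$. As $R$ is a constant, $\dim V\le C\rho^C$ throughout. Lemma~\ref{lem:cost} with $\beta=1/(12R+8)$ shows that all steps succeed with probability at least $3/4$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

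\begin{proof}
(a) Let $g$ be a $q$-junta, extended multilinearly, and put $f^*(x)=g(x/\sqrt{1+\tau})$. Then $f^*\in\cF_q$ and $\|f^*\|\le1$. Given a uniform example $(z,g(z))$, multiply $z$ by $\sqrt{1+\tau}$ and set each coordinate to zero independently with probability $\tau/(1+\tau)$. The new instance has law $\mu_\tau^{\otimes d}$. Its label agrees with $f^*$ unless a relevant coordinate was set to zero. So all $n$ labels are correct with probability at least $1-nq\tau\ge9/10$, and the learner succeeds with probability at least $4/5$.

The nonzero coefficients of $g$ are at least $2^{-q}$ in absolute value, so those of $f^*$ are at least $4^{-q}$. On success, variable $i$ is therefore relevant exactly when $\Inf_i(f)^{1/2}>4^{-q}/2$. Each $\Inf_i(f)=\|f\|^2-\|f^{(i)}\|^2$ is computed in $O(d)$ operations by Appendix~\ref{app:prelim}.

(b) For $|S|=q$, let $f_S(x)=\prod_{i\in S}(x_i/\sqrt{1+\tau})$, and let $\mathbb P_S$ be the law of $(x,f_S(x))$. Let $\mathbb P'_S$ be obtained by replacing each zero label with a random sign. The two laws differ by at most $q\tau\le1/(10n)$ in total variation. Let $\mathbb P_0$ be the law in which $y$ is an independent random sign. Then $\mathbb P_S'$ has density $1+yf_S(x)$ with respect to $\mathbb P_0$.

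The functions $yf_S$ are orthogonal under $\mathbb P_0$ and have norm at most one. By Bessel's inequality, the means of a query under $\mathbb P'_S$ and $\mathbb P_0$ differ by more than $1/(2n)$ for at most $4n^2$ sets $S$. For every other $S$, the mean under $\mathbb P_0$ is a valid answer for $\mathbb P_S$. Let the oracle give this answer whenever it is valid.

Fix the random bits of an algorithm that makes $N$ queries. It returns the same output for all but $4n^2N$ sets $S$. This output is within $4^{-q-1}$ of at most one $f_S$, since the $f_S$ are orthogonal and have norm at least $2^{-q/2}$. Averaging over the random bits gives $4n^2N+1\ge0.9\binom dq$.
\end{proof}

\section{Proof of Corollary \ref{cor:pn}}

\begin{proof}
In (a) let $x_i=t_i$. In (b) let $x_i\in\R^q$ list the orthonormal polynomials of $t_i$ of degrees $1,\dots,q$. Their coefficient vectors have norm at most $\sqrt\nu$, so Eq.~(\ref{eq:dist}) holds with a larger constant. In both cases, every polynomial of degree at most $q$ in $t_i$ is an affine function of $x_i$.

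We compute with power series in $\omega\in\R^k$, truncated after degree $q$. By the last remark,
\[
e^{t_i\ip\omega{u_i}}=\lambda_i(\omega)\big(1+\ip{v(\omega)_i}{x_i}\big),\qquad\text{with }\lambda_i(0)=1\text{ and }v(0)=0 .
\]
Let $W$ be spanned by the coefficient vectors of the series $v(\omega)$, so that $\dim W\le\binom{k+q}q$. Multiply over $i$ and use the second equality in Eq.~(\ref{eq:gen}). It shows that every coefficient of $\exp\ip\omega{\sum_it_iu_i}$ up to degree $q$ lies in $\cF(W)$. These coefficients span the polynomials of degree at most $q$ in $\sum_it_iu_i$. Hence $f^*\in\cF(W)$, and Theorem~\ref{thm:nonmip} gives (a).

For (b) it remains to implement the influence step, since no other part of the analysis uses $m=1$ or the MIP. Let $y=r+\xi$ be the input label of Algorithm~\ref{alg:inner}. Let $P(t)$ be $r$ with $t_i$ set to $t$. This is a polynomial of degree at most $q$ with values in the $L^2$ space of the other fields. Its variance at $t=t_i$ is $\Inf_i(r)$. Put $Q(t)=\|P(t)\|^2$ and
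\[
c_{ia}=\mathrm{Cov}(y^2,t_i^a)=\mathrm{Cov}(r^2,t_i^a)=\mathrm{Cov}(Q(t_i),t_i^a),\qquad1\le a\le2q .
\]

Suppose $\max_a|c_{ia}|\le\gamma\le1$. By the bound on the moment matrix, the coefficients of $Q-\E Q(t_i)$ are $O(\gamma)$. Since $\E Q(t_i)\le1$, we get $\|P(t)\|\le C$ for $|t|\le\gamma^{-1/(2q)}$. By interpolation, the nonconstant coefficients of $P$ have norm $O(\gamma^{1/(2q)})$. So $\Inf_i(r)\le C\gamma^{1/q}$, which is at most $\theta$ for a small constant $\gamma$.

Estimate all the $c_{ia}$ within $\gamma/4$ from $C\rho^4\log d$ instances by the median trick. Let $S_0$ consist of the fields with some estimate of absolute value at least $\gamma/2$. This set contains every field of influence above $\theta$. Bessel's inequality gives $\sum_ic_{ia}^2\le C\,\mathrm{Var}(r^2)\le C$, so $|S_0|\le C$. The proof of Theorem~\ref{thm:mip} now applies with $C_\eta d$ instances per iteration.
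\end{proof}

\end{document}
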